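# THE LOGARITHMIC COST OF DERIVATIVE CONSTRAINTS IN OPTIMAL CONTROL BY THE COEFFICIENTS OF ELLIPTIC EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Control problems for the diagonal leading coefficients of an elliptic equation are made solvable by bounding the derivatives of the controls by a number $d$. We show that the resulting loss in the optimal value can decay only logarithmically. For every bounded Lipschitz domain in dimension $n\ge2$ and every box of coefficient values that leaves two coefficients free, we construct a problem in which the loss has the exact order $(\log\log d/\log d)^2$. The problem has one linear state equation. Its criterion is linear in the state, smooth and uniformly convex in the control, and measurable in $x$. The same law holds in this problem for Tikhonov regularization and for controls that are piecewise constant on a grid. In the associated local problem, the best laminates of rank $N$ miss the infimum by a quantity of exact order $N^{-2}$.*

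Problems of control by the leading coefficients may have no solution under pointwise constraints alone [2]. Tagiyev [1] bounds the derivatives of the diagonal coefficients and obtains existence and a necessary optimality condition. The bounds are artificial, so one would like to know how large they must be for the constrained optimum to be nearly optimal without them.

Known results suggest a power law. For a scalar coefficient, one state equation, a linear price of the material and a criterion without the gradient of the state, the relaxed problem is solved by laminates of rank one [3–5]. Algebraic rates of approximation are known in one dimension [6]. Laminates of infinite rank do appear in bounds for polycrystals [7], which involve several fields. The closest quantitative result known to us concerns the singularly perturbed Tartar square [8, 9]. In our notation its law is $\exp(-C\sqrt{\log d})$, which decays faster than any power of $1/\log d$.

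Here we construct a problem of the class studied in [1], with a single linear equation and a convex integrand independent of $\nabla u$, for which the loss has the exact order $(\log\log d/\log d)^2$ (Theorem 3). In this problem, accuracy $\varepsilon$ requires $d\ge\exp\big(c\,\varepsilon^{-1/2}\log(1/\varepsilon)\big)$. The lower estimate holds for all controls of total variation at most $d$. The cause is that, when the axes of anisotropy are fixed, no laminate of finite rank need be optimal (Theorem 5).

Several ingredients come from earlier work. The auxiliary function is of the type introduced by Burkholder [10]. The use of space-time Brownian motion follows [11, 12], and the first assertion of Theorem 1 is a quantitative instance of Müller's theorem on diagonal matrices [13]. A primal and a dual variational principle are combined in the spirit of [14]. The upper estimate uses a staircase laminate as in [15]. An error of order $N^{-2}$ for $N$ alternating steps also occurs in communication complexity [16]. The main new steps are the estimate for one range of scales (Lemma 1) and the exact realization of a staircase by diagonal coefficients (Lemma 3).

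## 1. Statement of the problem

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded Lipschitz domain, and let $K=\prod_{i=1}^n[\nu_i,\mu_i]$ with $0<\nu_i\le\mu_i$. Denote by $V$ the set of measurable functions $k:\Omega\to K$. We identify $k$ with the corresponding diagonal matrix. The state $u\in\mathring W{}_2^1(\Omega)$ is the weak solution of

$$-\sum_{i=1}^n\frac{\partial}{\partial x_i}\Big(k_i(x)\frac{\partial u}{\partial x_i}\Big)=f_0(x),\qquad x\in\Omega,\tag{1}$$

and the criterion is

$$J(k)=\int_\Omega\big[g(x)u(x)+G(x,k(x))\big]dx .\tag{2}$$

For a fixed $m\in[1,\infty]$ put

$$V_d=\{k\in V:\ \|\partial_jk_i\|_{L_m(\Omega)}\le d\ \text{ for all }i,j\},\qquad J_*=\inf_VJ .$$

We use the following conditions.

1) $\nu_1<\mu_1$ and $\nu_2<\mu_2$.

2) $f_0,g\in L_\infty(\Omega)$. The price $G$ is measurable in $x$ and of class $C^\infty$ in $k$. It is bounded on $\Omega\times K$ together with each of its $k$-derivatives, and $D_k^2G\ge cI$.

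For $n=3$, $m>3$ and the domains considered in [1], such problems satisfy all the hypotheses of that paper. Assuming 1), we shall construct data satisfying 2) for which

$$\inf_{V_d}J-J_*\asymp\rho(d):=\Big(\frac{\log\log d}{\log d}\Big)^2,\qquad d\to\infty .\tag{3}$$

Below, $c$ and $C$ are positive constants, and $\asymp$ means a two-sided estimate with such constants. We write $\operatorname{Var}$ for total variation, $t^+=\max(t,0)$, and $M(w)=\max(b,\sigma)$ for $w=(b,\sigma)\in\mathbb R^2$.

## 2. An auxiliary function and the rigidity of periodic fields

Let $0<\tau\le1/4$. The constants of this section do not depend on $\tau$. Put

$$s(t)=\sqrt{1+\tau^2t^2},\qquad a(t)=\frac{1-s(t)}{\tau^2}=-\frac{t^2}{1+s(t)}\quad(t\le1),$$

and continue $a$ affinely to $t>1$ as a $C^1$ function. For $t<1$ we have $a'=-t/s$ and $a''=-s^{-3}$. Define the symmetric function

$$\psi_0(w)=2\int_0^{M(w)}a(t)\,dt-|b-\sigma|\,a(M(w)).$$

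If $b\le\sigma$, and also if $\sigma=1$ and $b$ is arbitrary, then

$$\partial_b\psi_0=a(\sigma),\qquad\partial_\sigma\psi_0=a(\sigma)+(b-\sigma)a'(\sigma).\tag{4}$$

Hence $\psi_0\in C^{1,1}_{\rm loc}$, both $\psi_0$ and $\nabla\psi_0$ vanish at $0$, and

$$\partial_b^2\psi_0=(b-\sigma)^+|a''(b)|.\tag{5}$$

On $\{M>1\}$ the function $\psi_0$ is a polynomial.

Set $\psi=\chi\psi_0+C((|w|-4)^+)^2$, where $\chi$ is a smooth radial cut-off equal to $1$ for $|w|\le5$. Then $\psi=\psi_0$ for $|w|\le4$. The added term is convex, and uniformly convex for $|w|\ge5$. For large $C$ we therefore have

$$|D^2\psi|\le C,\qquad\psi_{bb}\ge\tfrac12\omega(b,\sigma),\qquad\psi_{\sigma\sigma}\ge\tfrac12\omega(\sigma,b),\tag{6}$$

where

$$\omega(b,\sigma)=\min\big((2-2|b|)^+,1\big)\cdot\min\big((b-\sigma)^+,1\big).$$

Let $\Sigma$ be the union of the arc $\{(t-s(t),t):0\le t\le1\}$, its mirror image in the diagonal, and the point $(1+s(1),1)$. There is a $C^\infty$ function $\psi^\sharp$ such that

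$$\psi^\sharp\ge\psi,\qquad\psi^\sharp=\psi\ \text{ on }\Sigma,\qquad\psi^\sharp\ge\psi+1\ \text{ for }|w|\le\tfrac14,\tag{7}$$

and $|\psi^\sharp(0)|+|\nabla\psi^\sharp(0)|+|D^2\psi^\sharp|\le C$.

To construct it, take near the first arc the function $2\int_0^\sigma a+(b-\sigma)a(\sigma)$, with $a$ continued analytically past $t=1$. This function equals $\psi$ for $\sigma\le1$, and it majorizes $\psi$ for $\sigma>1$ because its second $\sigma$-derivative is larger. Take its mirror image near the second arc, $\psi$ itself near the isolated point, and $C(1+|w|^2)$ elsewhere. Glue these by a fixed partition of unity whose first three members are supported in the $1/4$-neighbourhoods of the three parts of $\Sigma|_{\tau=0}$ and equal $1$ on their $1/8$-neighbourhoods. By (7), $\nabla\psi^\sharp=\nabla\psi$ on $\Sigma$.

For a continuous square-integrable martingale $Z=(X,Y)$ on a time interval, put

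$$\kappa=\mathbb E\int\big[\omega(X,Y)\,d\langle X\rangle+\omega(Y,X)\,d\langle Y\rangle\big],\qquad\zeta=\mathbb E\int|d\langle X,Y\rangle| .$$

We shall apply Itô's formula to $C^{1,1}$ functions of $Z$. Only inequalities involving the continuous function $\omega$ are needed, and these follow by mollification.

**Lemma 1.** *Let $Z=(X,Y)$ and $\tilde Z=(\tilde X,\tilde Y)$ be continuous square-integrable martingales on $[0,T]$ in one filtration. Suppose that they start from the same non-random point $Z_0$ with $|M(Z_0)|\le1/4$, and that the processes $\tilde X$ and $\tilde Y$ are independent. Let $0<h\le1/8$, let $\kappa,\zeta$ refer to $Z$, and put*

$$v=\mathbb E|\tilde Z_T-Z_0|^2,\qquad\eta^2=\mathbb E|Z_T-\tilde Z_T|^2+\zeta,\qquad\Gamma=\kappa+h\eta^2,$$

$$\delta=\Gamma^{1/3}+v^{1/2}(\Gamma/h^3)^{1/4}+\eta .$$

*There are absolute constants $c_0,C$ such that $\delta\le c_0$ implies $\mathbb E(M(Z_T)-M(Z_0))^+\le C\delta$.*

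**Proof.** If $\Gamma>h^3$, then $\mathbb E|Z_T-Z_0|\le v^{1/2}+\eta\le\delta$. So let $\Gamma\le h^3$. We use only that $\delta$ dominates its three terms, so we may assume $\delta>0$. Subtract $M(Z_0)$ from all four processes and shift $\omega$ accordingly. Then $M(Z_0)=0$, and $\omega(b,\sigma)=\min((b-\sigma)^+,1)$ for $|b|\le1/4$.

*Step 1.* We show that, for $\delta\le\delta'\le1/24$,

$$\mathbb E\max(\tilde X_T,-h)\le\delta'\quad\Longrightarrow\quad\mathbb E\tilde Y_T^+\le C\delta'.\tag{8}$$

By symmetry, the same then holds with $\tilde X$ and $\tilde Y$ exchanged.

For $\lambda\in[\delta',1/24]$ define

$$A_t=\min\Big(\lambda^2,\int_0^t1_{\{3\lambda<\tilde Y<5\lambda\}}\,d\langle\tilde Y\rangle\Big),\qquad\vartheta_t=\big(2\lambda-\max(\tilde X_t,-h)\big)^+ .$$

Let $\varphi$ vanish to the left of $3\lambda$ and satisfy $\varphi''=1_{(3\lambda,5\lambda)}$. Apply the Itô–Tanaka formula to $\varphi(\tilde Y)$, stopping when $\tilde Y=5\lambda$ or $A=\lambda^2$. Since $\varphi(5\lambda)=2\lambda^2$, we obtain

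$$\mathbb P(\sup\tilde Y\ge5\lambda)\le\frac{\mathbb EA_T}{4\lambda^2}+\mathbb P(A_T=\lambda^2)\le\frac{2\,\mathbb EA_T}{\lambda^2}.$$

The process $\max(\tilde X,-h)$ is a submartingale, so $\mathbb E\vartheta_t\ge\lambda$ for every $t$. By independence, $\lambda\,\mathbb EA_T\le\mathbb E\int\vartheta\,dA$. Note also that $\vartheta\le2\lambda+h\le1$.

As long as $|Z-\tilde Z|<\lambda/2$, on the support of $dA$ we have $2\lambda<Y<6\lambda$ and $Y-X\ge2\lambda-\tilde X$. Hence $\vartheta\le\omega(Y,X)$ there. Moreover,

$$dA\le2\,d\langle Y\rangle+2\,d\langle Y-\tilde Y\rangle .$$

By Doob's inequality, $|Z-\tilde Z|$ reaches $\lambda/2$ with probability at most $4\eta^2/\lambda^2$, and afterwards $A$ increases by at most $\lambda^2$. Therefore $\mathbb E\int\vartheta\,dA\le2\kappa+6(2\lambda+h)\eta^2$, and

$$\mathbb P(\sup\tilde Y\ge5\lambda)\le C\big(\Gamma\lambda^{-3}+\eta^2\lambda^{-2}\big).$$

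Integrate this over $\lambda\in[\delta',1/24]$. On the event $\tilde Y_T\ge5/24$, use $\tilde Y_T\le\tilde Y_T-Y_0$ and the Cauchy–Schwarz inequality. The result is

$$\mathbb E\tilde Y_T^+\le5\delta'+C\Big(\frac{\Gamma}{\delta'^2}+\frac{\eta^2}{\delta'}+\sqrt{v(\Gamma+\eta^2)}\Big).$$

Since $\Gamma+\eta^2\le2\Gamma/h\le2(\Gamma/h^3)^{1/2}$, each term is at most $C\delta'$. This gives (8).

*Step 2.* We verify the hypothesis of (8) for one of the two processes. Put

$$\Phi(b,\sigma)=\int_{-h/4}^0\min\big((t-b)^+,h\big)\,\min\big((t-\sigma)^+,h\big)\,dt .$$

Then $\Phi\ge0$, $\Phi(Z_0)=0$, and $\Phi\ge h^3/64$ on $\{M\le-h/2\}$. Also

$$\Phi_{bb}\le\omega(b,\sigma),\qquad\Phi_{\sigma\sigma}\le\omega(\sigma,b),\qquad|\Phi_{b\sigma}|\le h/4 .$$

Itô's formula gives $\mathbb E\Phi(Z_T)\le\Gamma/2$. By independence,

$$\mathbb P(\tilde X_T<-h)\,\mathbb P(\tilde Y_T<-h)\le\mathbb P\big(M(Z_T)\le-\tfrac h2\big)+\mathbb P\big(|Z_T-\tilde Z_T|>\tfrac h2\big)\le\frac{36\,\Gamma}{h^3}.$$

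By symmetry we may assume $\mathbb P(\tilde X_T<-h)\le6(\Gamma/h^3)^{1/2}$. Since $X_0\le0$,

$$\mathbb E\max(\tilde X_T,-h)\le\mathbb E\big[(\tilde X_T-X_0)1_{\{\tilde X_T\ge-h\}}\big]=-\mathbb E\big[(\tilde X_T-X_0)1_{\{\tilde X_T<-h\}}\big]\le3\delta .$$

For small $c_0$, (8) now gives $\mathbb E\max(\tilde Y_T,-h)\le\mathbb E\tilde Y_T^+\le C\delta$. A second application, with the roles exchanged, gives $\mathbb E\tilde X_T^+\le C\delta$. Finally, $M(Z_T)^+\le\tilde X_T^++\tilde Y_T^++|Z_T-\tilde Z_T|$. ∎

**Lemma 2.** *Let $Z_j=(X_j,Y_j)$, $0\le j\le N$, be a martingale with mean zero, and put $M_j=M(Z_j)$. Let $\delta_j\ge0$ be adapted, and suppose that*

$$\mathbb E[(M_{j+1}-M_j)^+\mid\mathcal F_j]\le C\delta_j\quad\text{on }\{|M_j|\le1/4,\ \delta_j\le c_0\}.$$

*Then $\mathbb E\min(|Z_N|,1)\le C'S$, where $S=\mathbb E|Z_0|+\sum_{j<N}\mathbb E\delta_j$ and $C'$ depends only on $C$ and $c_0$.*

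**Proof.** Let $\iota$ be the first $j<N$ with $|M_j|>1/4$ or $\delta_j>c_0$, and let $\iota=N$ if there is none. Since $M_j$ is a submartingale,

$$\mathbb E\sum_{j<\iota}|M_{j+1}-M_j|\le2\,\mathbb E\sum_{j<\iota}(M_{j+1}-M_j)^+\le CS .$$

Thus $\mathbb E|M_\iota|\le CS$ and $\mathbb P(\iota<N)\le4\,\mathbb E|M_\iota|+S/c_0$. From $\mathbb EZ_\iota=0$ we get $\mathbb E|X_\iota-Y_\iota|=2\,\mathbb EM_\iota$. Hence $\mathbb E|Z_\iota|\le CS$, and the assertion follows. ∎

Let $e_\pm=(e_1\pm e_2)/\sqrt2$. The subscripts $\pm$ denote components and derivatives along these vectors. For $p=(E,D)\in\mathbb R^n\times\mathbb R^n$ introduce linear coordinates $w(p)=(b,\sigma)$ and $r(p)$ by

$$b=\frac{E_++D_-}{\sqrt8},\qquad\sigma=\frac{E_-+D_+}{\sqrt8},\qquad r=\big(E_+-D_-,\ E_--D_+,\ (E_i,D_i)_{i\ge3}\big).$$

The point with coordinates $w$ and $r=0$ is

$$\ell(w)=\big((b+\sigma,\ b-\sigma,\ 0,\dots,0),\ (b+\sigma,\ \sigma-b,\ 0,\dots,0)\big).$$

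Let $\mathbb T$ be a flat torus with normalized measure, and let $H_t=e^{t\Delta/2}$. Call a field $q=(E,D)\in L_2(\mathbb T)$ *compatible* if it has mean zero, $\operatorname{curl}E=0$ and $\operatorname{div}D=0$. Put

$$\mathcal E(q)=\int_{\mathbb T}\big[\psi(w(q))+\Lambda|r(q)|^2\big].$$

**Theorem 1.** *There is $\Lambda\ge1+2\sup|D^2\psi|$, independent of $\tau$, with the following properties.*

*(i) $\mathcal E(q)\ge0$ for every compatible field $q$.*

*(ii) Let compatible fields $q_l$ be bounded in $L_2$, and let $N_l^2\mathcal E(q_l)\to0$ for some integers $N_l\to\infty$. Then $H_{T_l}w(q_l)\to0$ in $L_1$, where $T_l=N_l^{(1-N_l)/3}$.*

**Proof.** *Step 1.* We associate a martingale with $q$. In this proof the index $i$ runs over $3,\dots,n$. Define a vector distribution $\gamma$ by

$$\sqrt8\,\gamma_+=\operatorname{div}E+\partial_+D_--\partial_-D_+,\qquad\gamma_-=0,\qquad\sqrt8\,\gamma_i=\partial_iD_--\partial_-D_i .$$

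Compatibility gives $\operatorname{div}\gamma=\Delta b$ and

$$\begin{aligned}
\sqrt8\,(\gamma_+-\partial_+b)&=\partial_-(E_--D_+)+\textstyle\sum_i\partial_iE_i,\\
\sqrt8\,\partial_-b&=\partial_+(E_--D_+)-\textstyle\sum_i\partial_iD_i,\\
\sqrt8\,\partial_ib&=2\partial_+E_i-\partial_i(E_+-D_-),\\
\sqrt8\,\gamma_i&=\partial_+E_i-\partial_i(E_+-D_-)-\partial_-D_i .
\end{aligned}$$

The right-hand sides contain only first derivatives of $r$. Put $\xi'=\xi-\xi_+e_+$. The Fourier coefficients therefore satisfy

$$|\hat\gamma-\widehat{\nabla b}|+\sum_i|\hat\gamma_i|+|\xi'||\hat b|\le C|\xi||\hat r|,\qquad|\xi'||\hat\gamma_+|\le C|\xi|^2|\hat r| .\tag{9}$$

Let $W_t$, $t\le0$, be stationary Brownian motion on $\mathbb T$, and set

$$X(t)=\int_{-\infty}^t(H_{|t'|}\gamma)(W_{t'})\cdot dW_{t'} .$$

Define $Y$ in the same way with $+$ and $-$ exchanged, and put $Z=(X,Y)$. The Itô isometry gives $\mathbb EX(0)^2=\sum_{\xi\ne0}|\hat\gamma|^2/|\xi|^2\le C\|q\|^2$, where $\|\cdot\|$ is the norm of $L_2(\mathbb T)$.

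Every $\varphi\in L_2(\mathbb T)$ with mean zero has the representation

$$\varphi(W_0)=\int_{-\infty}^0(\nabla H_{|t|}\varphi)(W_t)\cdot dW_t .$$

Consequently,

$$\mathbb E[\varphi(W_0)X(0)]=-\int_0^\infty(\varphi,\Delta H_{2t}b)\,dt=(\varphi,b).$$

Use the same representation for $b$, together with (9) and the Itô isometry, and argue likewise for $\sigma$. We obtain

$$\mathbb E[Z(0)\mid W_0]=w(W_0),\qquad\mathbb E|Z(0)-w(W_0)|^2\le C\|r\|^2,\qquad\zeta\le C\|r\|^2 .\tag{10}$$

For the last estimate, note that $X$ has no $dW^-$ term and $Y$ has no $dW^+$ term. Only the components $i\ge3$ contribute to $\langle X,Y\rangle$.

Expand $\psi$ about $w(W_0)$. The linear term has expectation zero by (10), so

$$\mathbb E\psi(Z(0))\le\int_{\mathbb T}\psi(w)+C\|r\|^2 .$$

On the other hand, Itô's formula and (6) give $\mathbb E\psi(Z(0))\ge\kappa/4-C\zeta$. For large $\Lambda$ it follows that

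$$\mathcal E(q)\ge\kappa/4+\|r\|^2 ,\tag{11}$$

which proves (i).

*Step 2.* We divide the scales into $N$ ranges. Omit the index $l$, and put $t_j=N^{(1-j)/3}$ and $Z_j=Z(-t_j)$ for $0\le j\le N$. On $[-t_j,-t_{j+1}]$ let $\tilde X$ start from $X(-t_j)$ and satisfy

$$d\tilde X=(H_{|t|}\gamma_+)\big(W_{-t_j}+(W^+_t-W^+_{-t_j})e_+\big)\,dW^+_t .$$

Define $\tilde Y$ in the same way, using $W^-$. Conditionally on the past at time $-t_j$, the processes $\tilde X$ and $\tilde Y$ are independent. Let $\kappa_j,v_j,\eta_j,\Gamma_j,\delta_j$ be the quantities of Lemma 1 under this conditioning, with $h=N^{-1/3}$.

Freezing the other coordinates of $W$ changes the integrand at time $-t$ by an amount whose mean square is at most

$$t_j\sum_\xi|\xi'|^2e^{-t|\xi|^2}|\hat\gamma_+|^2,$$

and $t_j\le N^{1/3}t$ on the interval under consideration. By (9), the mean squares of $X-\tilde X$ at the right endpoints have sum at most

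$$N^{1/3}\sum_{\xi\ne0}\frac{|\xi'|^2|\hat\gamma_+|^2}{|\xi|^4}+\sum_i\sum_{\xi\ne0}\frac{|\hat\gamma_i|^2}{|\xi|^2}\le CN^{1/3}\|r\|^2 .$$

The same holds for $Y-\tilde Y$. The frozen argument is still uniformly distributed on $\mathbb T$. With (10) and (11), these facts give

$$\sum_j\mathbb E\eta_j^2\le CN^{1/3}\mathcal E,\qquad\sum_j\mathbb E\Gamma_j\le C\mathcal E,\qquad\sum_j\mathbb Ev_j\le C\|q\|^2 .$$

Hölder's inequality yields

$$\sum_j\mathbb E\delta_j\le C\big[(N^2\mathcal E)^{1/3}+\|q\|(N^2\mathcal E)^{1/4}+(N^{4/3}\mathcal E)^{1/2}\big]\to0 .$$

Also $\mathbb E|Z(-t_0)|^2\le Ce^{-ct_0}\|q\|^2\to0$. By Lemmas 1 and 2, $Z_N\to0$ in probability.

Taking conditional expectations in (10), we find

$$\mathbb E|Z_N-(H_{t_N}w)(W_{-t_N})|^2\le C\|r\|^2\to0 .$$

Thus $H_{t_N}w\to0$ in measure. These functions are bounded in $L_2$, so they converge in $L_1$. ∎

## 3. Construction of the functional

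Stretching the coordinate $x_i$ multiplies $k_i$ by a constant and changes $d$ only by a bounded factor. By condition 1), we may therefore assume that $k^0=(1/3,1,\dots,1)\in K$, with its first two coordinates interior to their intervals. Put

$$Q_k(p)=\sum_{i=1}^n\big(k_iE_i^2+D_i^2/k_i\big),\qquad\beta_1=\sqrt{25/4-\tau^2},\qquad\beta_2=\sqrt{1-\tau^2}.$$

Define $\bar p=(\bar E,\bar D)$ and $\bar p^*=(\bar E^*,\bar D^*)$ by

$$\bar E=(\tfrac32,1),\quad\bar D=(-\tfrac32,1),\quad\bar E^*=(\beta_1-2,\ \beta_2),\quad\bar D^*=(-\beta_1-2,\ \beta_2),$$

all further components being zero. Let

$$R(p)=8\tau^3\big[\psi^\sharp(w)+\Lambda|r|^2\big],$$

where $w,r$ are the coordinates of $(p-\bar p)/\tau$, and set

$$G_0(k)=\max_p\big[2\bar p^*\cdot p+R(p)-Q_k(p)\big]+\sum_{i\ge3}(k_i-1)^2,$$

$$F_0(p,k)=Q_k(p)-2\bar p^*\cdot p+G_0(k).$$

**Lemma 3.** *For small $\tau$, the function $G_0$ is smooth and uniformly convex on $K$. There is a smooth map $\pi$ on $K$ such that*

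$$F_0(p,k)\ge R(p)+c\,|p-\pi(k)|^2 .\tag{12}$$

*For each $w\in\Sigma$ there is $k(w)\in K$ such that*

$$F_0(\bar p+\tau\ell(w),\,k(w))=8\tau^3\psi(w).\tag{13}$$

**Proof.** We have $|R(\bar p)|+|\nabla R(\bar p)|+|D^2R|\le C\tau$. For small $\tau$ the function being maximized is thus uniformly concave. Its maximum point $\pi(k)$ is smooth by the implicit function theorem, and (12) holds.

As $\tau\to0$, the map $\pi$ converges in $C^1(K)$. Differentiating the maximum, we see that $G_0$ converges in $C^2(K)$ to

$$\frac1{4k_1}+\frac{81k_1}4+\frac1{k_2}+k_2+\sum_{i\ge3}(k_i-1)^2,$$

which is uniformly convex.

For (13), take $k_i=1$ for $i\ge3$. It suffices to choose $k_1,k_2$ so that $\bar p+\tau\ell(w)$ is a critical point of the concave function above. Put

$$y=\tau(b+\sigma),\quad z=\tau(b-\sigma),\quad y^*=\tau^2(\psi_b+\psi_\sigma)-2,\quad z^*=\tau^2(\psi_b-\psi_\sigma).$$

Since $\nabla\psi^\sharp=\nabla\psi$ on $\Sigma$, the equations for a critical point are

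$$\begin{aligned}k_1(y+\tfrac32)&=y^*+\beta_1,&(y-\tfrac32)/k_1&=y^*-\beta_1,\\k_2(1+z)&=\beta_2+z^*,&(1-z)/k_2&=\beta_2-z^*.\end{aligned}$$

Define $k_1,k_2$ by the left column. As $\tau\to0$ they tend to $1/3$ and $1$, uniformly on $\Sigma$, so $k(w)\in K$. The right column then holds provided that

$$y^{*2}-y^2=4-\tau^2,\qquad z^{*2}-z^2=-\tau^2.\tag{14}$$

Let $w=(t+\epsilon s,\,t)$ with $s=s(t)$, where either $\epsilon=-1$, or $\epsilon=1$ and $t=1$. By (4),

$$y=\tau(2t+\epsilon s),\qquad z=\epsilon\tau s,\qquad y^*=-2s-\epsilon\tau^2t,\qquad z^*=\epsilon\tau^2t .$$

Both identities (14) follow from $s^2-\tau^2t^2=1$. On the mirror arc only the signs of $z$ and $z^*$ change. ∎

Fix concentric balls $B\Subset B'\Subset\Omega$. Choose Lipschitz functions $U_1,U_2$ with compact support in $B'$, smooth outside $B$ up to $\partial B$, such that $\nabla U_1=\bar E$ and $\nabla U_2=\bar D^*$ in $B$. Put

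$$(E_0^*,D_0)=(\bar E^*,\bar D)\ \text{ in }B,\qquad(E_0^*,D_0)=(k^0\nabla U_1,\ k^0\nabla U_2)\ \text{ in }\Omega\setminus B .$$

Since $k^0$ is positive definite, the exterior normal derivatives of $U_1,U_2$ on $\partial B$ can be prescribed so that the normal components of $E_0^*$ and $D_0$ have no jump. We make this choice, with bounds independent of $\tau$. Then $f_1=-\operatorname{div}E_0^*$ and $f_2=-\operatorname{div}D_0$ belong to $L_\infty(\Omega)$. The data of problem (1), (2) are

$$f_0=f_1+f_2,\quad g=f_2-f_1,\quad G(x,k)=\begin{cases}G_0(k),&x\in B,\\ k^{-1}E_0^*\cdot E_0^*+k\nabla U_2\cdot\nabla U_2+|k-k^0|^2,&x\notin B.\end{cases}\tag{15}$$

They satisfy condition 2). Write

$$p_0=(\nabla U_1,D_0),\qquad p_0^*=(E_0^*,\nabla U_2),\qquad J_0=2\int_\Omega f_2U_2\,dx,$$

$$F(x,p,k)=Q_k(p)-2p_0^*(x)\cdot p+G(x,k).$$

In $B$ we have $F=F_0$. Outside $B$, completing the square gives

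$$F=Q_k\big(p-(k^{-1}E_0^*,\,k\nabla U_2)\big)+|k-k^0|^2\ge c\,|p-p_0|^2,\qquad F(x,p_0,k^0)=0,\tag{16}$$

with $c$ independent of $\tau$. Let $\mathbb T$ be the torus obtained from an open cube containing $\overline\Omega$.

**Theorem 2.** *Let $\tau$ be sufficiently small. For every $k\in V$,*

$$J(k)-J_0=\min\Big\{\int_\Omega F(x,p,k)\,dx:\ p=(\nabla U,D),\ U\in\mathring W{}_2^1(\Omega),\ D\in L_2(\Omega),\ -\operatorname{div}D=f_2\Big\}.\tag{17}$$

*Moreover, put $\tilde q=1_B\,(\pi(k)-\bar p)/\tau$. There is a compatible field $q$ such that*

$$\mathcal E(q)+\int_B(\psi^\sharp-\psi)(w(q))\,dx+\|q-\tilde q\|^2\le C_\tau\,(J(k)-J_0).\tag{18}$$

*In particular, $J\ge J_0$ on $V$.*

**Proof.** Let $u_1,u_2$ be the states with right-hand sides $f_1,f_2$. Then $u=u_1+u_2$, and symmetry of the operator gives $\int gu=\int(f_2u_2-f_1u_1)$. The Dirichlet and Thomson principles state that

$$-\int f_1u_1=\min_U\int\big(k\nabla U\cdot\nabla U-2E_0^*\cdot\nabla U\big),\qquad\int f_2u_2=\min_D\int k^{-1}D\cdot D .$$

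Since $2\int D\cdot\nabla U_2=J_0$ for every admissible $D$, we obtain (17).

Let $p=(\nabla U,D)$ be the minimizer. Take $\chi\in C_0^\infty(B')$ equal to $1$ near $\overline B$. The field $D-D_0$ is solenoidal, so $\nabla\chi\cdot(D-D_0)$ has integral zero. Let $\phi$ solve $\Delta\phi=\nabla\chi\cdot(D-D_0)$ in $B'\setminus\overline B$ with zero Neumann data. Extending by zero, put

$$q=\tau^{-1}\big(\nabla(U-U_1),\ \chi(D-D_0)-1_{B'\setminus B}\nabla\phi\big).$$

Its first component is a gradient and its second is solenoidal. Both have compact support in the cube, so $q$ is compatible. In $B$ we have $q=(p-\bar p)/\tau$. Since $|\psi(w)|\le C|w|^2$,

$$8\tau^3\int_{\mathbb T\setminus B}\big|\psi(w(q))+\Lambda|r(q)|^2\big|\,dx\le C\tau\int_{\Omega\setminus B}|p-p_0|^2dx,$$

where $C$ does not depend on $\tau$. By (12), (16) and (17),

$$\begin{aligned}J(k)-J_0\ge{}&8\tau^3\Big[|\mathbb T|\,\mathcal E(q)+\int_B(\psi^\sharp-\psi)(w(q))\,dx\Big]\\&+c\int_B|p-\pi(k)|^2dx+(c-C\tau)\int_{\Omega\setminus B}|p-p_0|^2dx ,\end{aligned}$$

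where $|\mathbb T|$ is the volume of the cube. For small $\tau$ all terms are non-negative by Theorem 1(i) and (7), and (18) follows. ∎

From now on $\tau$ is fixed, and constants may depend on it.

## 4. Two-sided estimates of the optimal value

**Theorem 3.** *Let condition 1) hold. The data (15) satisfy condition 2), and for all sufficiently large $d$ the following assertions hold.*

*(i) There is a smooth $k\in V$ with $|\nabla k|\le d$ and $J(k)-J_*\le C\rho(d)$.*

*(ii) Every $k\in V$ with $\operatorname{Var}k\le d$ satisfies $J(k)-J_*\ge c\rho(d)$.*

*Consequently, (3) holds for every $m\in[1,\infty]$.*

**Proof.** (i) *Step 1: the staircase.* For $N\ge2$ consider the points

$$w_{2i}=\Big(\frac iN,\frac iN\Big)\ \ (0\le i\le N),\qquad w_{2i+1}=\Big(\frac{i+1}N,\frac iN\Big)\ \ (0\le i<N),$$

and $w_{2N+1}=(1+s(1),1)\in\Sigma$. For $1\le l\le2N+1$ put $t=\lfloor l/2\rfloor/N$. Let $w_l'=(t-s(t),t)$ if $l$ is odd, and $w_l'=(t,t-s(t))$ if $l$ is even. Then $w_l'\in\Sigma$, and for some $\lambda_l\in(0,1)$,

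$$w_{l-1}=\lambda_lw_l'+(1-\lambda_l)w_l .$$

This splitting is parallel to the $b$-axis for odd $l$ and to the $\sigma$-axis for even $l$. By (4) and (5), $\psi$ is affine along it, except possibly on a segment of length $1/N$ where its second derivative is at most $1/N$. Hence

$$\lambda_l\psi(w_l')+(1-\lambda_l)\psi(w_l)-\psi(w_{l-1})\le N^{-3}.\tag{19}$$

*Step 2: nested layers.* Put $\theta=N^{-9}$. Let $n_l=e_+$ for odd $l$ and $n_l=e_-$ for even $l$. Starting from $S_0=B$, let $S_l$ be the part of $S_{l-1}$ where the fractional part of $\theta^{-l}x\cdot n_l$ is at least $\lambda_l$. The perimeter of $S_l$ is at most $C\theta^{-l}$.

Define $w(x)=w_l'$ on $S_{l-1}\setminus S_l$, $w(x)=w_{2N+1}$ on $S_{2N+1}$, and $w(x)=0$ outside $B$. For a bounded $1$-periodic function $h$ with mean zero, the divergence theorem gives

$$\Big|\int_{S_{l-1}}h(\theta^{-l}x\cdot n_l)\,dx\Big|\le C\theta\sup|h| .$$

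Summing the changes of $\int\psi$ over the splittings and using (19), we obtain

$$\int_B\psi(w(x))\,dx\le CN(N^{-3}+\theta)\le CN^{-2}.$$

Let $p^\flat=p_0+\tau\ell(w(x))$. Let $k^\flat=k(w(x))$ in $B$ and $k^\flat=k^0$ outside $B$. By (13) and (16),

$$\int_\Omega F(x,p^\flat,k^\flat)\,dx\le CN^{-2}.\tag{20}$$

*Step 3: admissible fields.* The $l$-th splitting changes one coordinate of $w$ by $1_{S_{l-1}}h_l(\theta^{-l}x\cdot n_l)$, where $h_l$ is $1$-periodic, has mean zero, and satisfies $|h_l|\le2$. Let $\chi_l$ be the mollification of $1_{S_{l-1}}$ at scale $\theta^{l-1/3}$, and put

$$\varphi_l(x)=\sqrt2\,\theta^l\chi_l(x)\int_0^{\theta^{-l}x\cdot n_l}h_l(t)\,dt .$$

For large $N$ these functions are supported in $B'$, and

$$\big\|\nabla\varphi_l-\sqrt2\,1_{S_{l-1}}h_l(\theta^{-l}x\cdot n_l)\,n_l\big\|_{L_2}\le C\theta^{1/3}.$$

Set

$$U=U_1+\tau\sum_l\varphi_l,\qquad D=D_0+\tau\sum_l(-1)^{l+1}\big(\partial_+\varphi_l\,e_--\partial_-\varphi_l\,e_+\big).$$

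The pair $p=(\nabla U,D)$ is admissible in (17), and $\|p-p^\flat\|_{L_2}\le CN\theta^{1/3}=CN^{-2}$.

We have $\operatorname{Var}k^\flat\le C\theta^{-(2N+1)}$. Let $k$ be the mollification of $k^\flat$ at scale $N^{-2}\theta^{2N+1}$. Then $k\in V$ and

$$\|k-k^\flat\|_{L_1}\le CN^{-2},\qquad|\nabla k|\le CN^{18N+11}.$$

The function $F$ is quadratic in $p$ and smooth in $k$, and $p^\flat$ is bounded uniformly in $N$. So (17) and (20) give $J(k)-J_0\le CN^{-2}$. Together with Theorem 2, this shows that $J_*=J_0$. The choice $N=\lfloor\log d/(20\log\log d)\rfloor$ proves (i).

(ii) Suppose the contrary. Then there are $d_l\to\infty$ and controls $k^{(l)}\in V$ such that

$$\operatorname{Var}k^{(l)}\le d_l,\qquad\big(J(k^{(l)})-J_0\big)/\rho(d_l)\to0 .$$

Let $q_l,\tilde q_l$ be the fields of Theorem 2, and put $N_l=\lceil7\log d_l/\log\log d_l\rceil$. By (18), $N_l^2\mathcal E(q_l)\to0$ and $\|q_l-\tilde q_l\|\to0$. The fields $\tilde q_l$ are uniformly bounded, so Theorem 1(ii) gives $H_{T_l}w(q_l)\to0$ in $L_1$.

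Now $\operatorname{Var}\tilde q_l\le Cd_l$ and $\sqrt{T_l}=d_l^{-7/6+o(1)}$. Therefore

$$\|H_{T_l}\tilde q_l-\tilde q_l\|_{L_1}\le Cd_l\sqrt{T_l}\to0 .$$

It follows that $w(q_l)\to0$ in $L_1$. By (7),

$$\liminf_{l\to\infty}\int_B(\psi^\sharp-\psi)(w(q_l))\,dx\ge|B|,$$

which contradicts (18).

Finally, $k\in V_d$ implies $\operatorname{Var}k\le Cd$, while $|\nabla k|\le cd$ implies $k\in V_d$. This gives (3). ∎

Two other common regularizations behave in the same way. The first is the penalty used in Theorem 3 of [1].

**Theorem 4.** *For the problem of Theorem 3 the following assertions hold.*

*(i) For fixed $\beta\ge1$, $m\in[1,\infty]$ and $\hat k\in W_m^1(\Omega)$,*

$$\inf_{k\in V\cap W_m^1}\big[J(k)+\alpha\|k-\hat k\|_{W_m^1}^\beta\big]-J_*\asymp\rho(1/\alpha),\qquad\alpha\to0 .$$

*(ii) Let $V^h$ consist of the controls in $V$ that are constant on the cells of a cubic grid of step $h$, the state equation being solved exactly. Then*

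$$\inf_{V^h}J-J_*\asymp\rho(1/h),\qquad h\to0 .$$

**Proof.** Note that $\rho(Cd^\lambda)\asymp\rho(d)$ for every fixed $\lambda>0$.

In (i), either the penalty is at least $1$, or $\operatorname{Var}k\le C\alpha^{-1/\beta}$ and Theorem 3(ii) applies. For the upper estimate, use Theorem 3(i) with $d=\alpha^{-1/(2\beta)}$. The penalty is then at most $C\alpha^{1/2}$.

In (ii), every control in $V^h$ has variation at most $C/h$. For the upper estimate, take the control of Theorem 3(i) with $d=h^{-1/2}$, which is defined on all of $\mathbb R^n$, and sample it on the grid. It changes by at most $Ch^{1/2}$ in $L_\infty$, and $J$ is Lipschitz in that norm. ∎

## 5. Laminates of finite rank

By (17), the local problem in $B$ is to minimize the sum of a primal energy, a dual energy and the price. We now consider this problem on laminates.

A laminate of rank zero is a matrix $k\in K$ with price $G_0(k)$. A laminate of rank at most $N+1$ is obtained by layering two laminates of rank at most $N$, with any normal $e$ and any proportions $\lambda,1-\lambda$. Its price is the corresponding average. Write $Q_A(p)=AE\cdot E+A^{-1}D\cdot D$. The effective matrix $A$ is given by the layering formula [4], whose variational form is

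$$Q_A(p)=\min\big[\lambda Q_{A'}(p')+(1-\lambda)Q_{A''}(p'')\big].\tag{21}$$

Here $A',A''$ are the effective matrices of the two constituents, and the minimum is taken under the constraints

$$\lambda p'+(1-\lambda)p''=p,\qquad E'-E''\parallel e,\qquad D'-D''\perp e .$$

Let $\Theta_N$ be the infimum of $Q_A(\bar p)$ plus the price, over laminates of rank at most $N$.

**Theorem 5.** *For the price $G_0$ of Section 3 and all $N\ge1$,*

$$cN^{-2}\le\Theta_N-2\bar p^*\cdot\bar p\le CN^{-2}.$$

*In particular, no laminate of finite rank attains $\inf_N\Theta_N$.*

**Proof.** The staircase in the proof of Theorem 3, with the materials $k(w)$, $w\in\Sigma$, and the normals $e_\pm$, defines a laminate of rank at most $2N+1$. The fields $\bar p+\tau\ell(w)$ are admissible in (21) at each splitting. The upper estimate follows from (13) and (19).

Now take any laminate of rank at most $N$. The minimizers in (21) form a martingale $\bar p+\tau q_j$, $0\le j\le N$, with $q_0=0$. At each step the two possible increments are proportional, and each satisfies $\Delta E\cdot\Delta D=0$. Put $Z_j=w(q_j)$ and $M_j=M(Z_j)$. By (12), the value of the laminate exceeds $2\bar p^*\cdot\bar p$ by at least $8\tau^3\varepsilon$, where

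$$\varepsilon=\mathbb E\big[\psi^\sharp(Z_N)+\Lambda|r(q_N)|^2\big].$$

From the identity $E\cdot D=4b\sigma-\frac12r_1r_2+\sum_{i\ge3}E_iD_i$ we get $|\Delta b\,\Delta\sigma|\le|\Delta r|^2$. Consider a step from $Z_j=(b,\sigma)$ with $|\Delta\sigma|\le|\Delta b|$, the other case being symmetric. Then $|\Delta\sigma|\le|\Delta r|$ and

$$\psi(b+\Delta b,\sigma+\Delta\sigma)\ge\psi(b+\Delta b,\sigma)+\psi_\sigma(b,\sigma)\Delta\sigma-(\Lambda-1)|\Delta r|^2 .$$

Let $\kappa_j$ be the conditional mean increment of $\psi+\Lambda|r|^2$ at this step. Convexity in $b$ gives $\kappa_j\ge0$. If $|M_j|\le1/4$, then (6) gives the stronger bound

$$\kappa_j\ge\mathbb E\big[|\Delta r|^2+c\min(t^3,t)\,\big|\,\mathcal F_j\big],\qquad t=(b+\Delta b-M_j)^+ .$$

Since $(M_{j+1}-M_j)^+\le t+|\Delta r|$, Lemma 2 applies with $\delta_j=\kappa_j^{1/3}$. By (7),

$$\varepsilon\ge\sum_j\mathbb E\kappa_j+\mathbb P(|Z_N|\le1/4).$$

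Lemma 2 and Hölder's inequality now yield

$$\tfrac14(1-\varepsilon)\le\mathbb E\min(|Z_N|,1)\le C(N^2\varepsilon)^{1/3}.$$

Hence $\varepsilon\ge cN^{-2}$. ∎

**Remark.** The data (15) are specially constructed, and the price changes its form across the sphere $\partial B$. Theorem 3 shows that no rate better than $\rho(d)$ can hold for all problems satisfying conditions 1) and 2). We do not prove that this behaviour is typical, or that slower rates are impossible.

## References

[1]. Tagiyev R.K. *On optimal control for processes described by quasilinear elliptic equations.* Revised version of February 10, 2004.

[2]. Murat F. *Contre-exemples pour divers problèmes où le contrôle intervient dans les coefficients.* Ann. Mat. Pura Appl., 1977, v.112, pp.49–68.

[3]. Raitums U. *The extension of extremal problems connected with a linear elliptic equation.* Soviet Math. Dokl., 1978, v.19, pp.1342–1345.

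[4]. Allaire G. *Shape optimization by the homogenization method.* New York: Springer, 2002.

[5]. Buttazzo G., Casado-Díaz J., Maestre F. *Optimal coefficients for elliptic PDEs.* arXiv:2512.08431.

[6]. Casado-Díaz J., Castro C., Luna-Laynez M., Zuazua E. *Numerical approximation of a one-dimensional elliptic optimal design problem.* Multiscale Model. Simul., 2011, v.9, pp.1181–1216.

[7]. Nesi V., Milton G.W. *Polycrystalline configurations that maximize electrical resistivity.* J. Mech. Phys. Solids, 1991, v.39, pp.525–542.

[8]. Rüland A., Tribuzio A. *On the energy scaling behaviour of a singularly perturbed Tartar square.* Arch. Ration. Mech. Anal., 2022, v.243, pp.401–431.

[9]. Machill L. *Sharper energy scaling bounds of the singularly perturbed Tartar square.* arXiv:2611.09500.

[10]. Burkholder D.L. *Boundary value problems and sharp inequalities for martingale transforms.* Ann. Probab., 1984, v.12, pp.647–702.

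[11]. Bañuelos R., Méndez-Hernández P.J. *Space-time Brownian motion and the Beurling–Ahlfors transform.* Indiana Univ. Math. J., 2003, v.52, pp.981–990.

[12]. Geiss S., Montgomery-Smith S., Saksman E. *On singular integral and martingale transforms.* Trans. Amer. Math. Soc., 2010, v.362, pp.553–575.

[13]. Müller S. *Rank-one convexity implies quasiconvexity on diagonal matrices.* Internat. Math. Res. Notices, 1999, No20, pp.1087–1095.

[14]. Cherkaev A.V., Gibiansky L.V. *Variational principles for complex conductivity, viscoelasticity, and similar problems in media with complex moduli.* J. Math. Phys., 1994, v.35, pp.127–145.

[15]. Faraco D. *Milton's conjecture on the regularity of solutions to isotropic equations.* Ann. Inst. H. Poincaré Anal. Non Linéaire, 2003, v.20, pp.889–909.

[16]. Braverman M., Garg A., Pankratov D., Weinstein O. *From information to exact communication.* Proc. 45th ACM Symposium on Theory of Computing, 2013, pp.151–160.
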